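# The Exponent 3/4 in Adversarial Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Sun, Long and Su (2024) bounded the adversarially robust generalization gap of deep networks through the spectral norms and entrywise $\ell_1$ norms of the weights. For depth $L$, sample size $n$ and ratio $r$ between the two norms, their normalized bound is $\tilde O(L^{3/2}r/\sqrt n)$. We lower the factor $L^{3/2}r$ to $Lr$ under the same hypotheses, and to $r+(Lr)^{3/4}$ for coordinatewise activations such as ReLU. For such activations and margin losses, under $\ell_1$, $\ell_2$ or $\ell_\infty$ attacks, the factor is $(Lr)^{3/4}$. This is sublinear in both depth and norm, and it improves the known bounds for this class even without an adversary. Lower bounds show that all three rates have optimal exponents when $\ln r\lesssim L\le r$. The main tool is a sparse, nearly unbiased random approximation of each neuron, with errors controlled on exponentially many inputs at once.

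## 1 Introduction

A network can resist attacks on its training set and still be vulnerable on fresh data. Khim and Loh (2018) and Yin et al. (2019) bounded this gap by the *adversarial Rademacher complexity* (ARC), the Rademacher complexity of the worst-case loss. The first ARC bounds for deep networks grew polynomially with the width or the input dimension (Xiao et al., 2022; Mustafa et al., 2022). Xiao et al. (2024) removed these factors with their *uniform covering number*. They thereby matched the $\ell_1$ version of the standard bound of Bartlett et al. (2017).

Agreement between two upper bounds does not tell us whether either is sharp. We show that neither is. Table 1 summarizes our results.

| Activations | Attack | Loss Lipschitz in | Xiao et al. (2024) | Our upper bound | Our lower bound |
|---|---|---|---|---|---|
| arbitrary | arbitrary | $\ell_2$ | $L^{3/2}r$ | $Lr$ | $Lr$ |
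| coordinatewise | arbitrary | $\ell_2$ | $L^{3/2}r$ | $r+(Lr)^{3/4}$ | $r+(Lr)^{3/4-\eta}$ |
| coordinatewise | $\ell_1,\ell_2,\ell_\infty$ | $\ell_\infty$ | $L^{3/2}r$ | $(Lr)^{3/4}$ | $(Lr)^{3/4-\eta}$ |

*Table 1. The coefficient of $n^{-1/2}$ in the normalized worst-case gap, without logarithms. Here $\eta>0$ is arbitrary, and the lower bounds hold for $C_\eta\ln r\le L\le r$.*

### 1.1 Main Result

We use the setting of Xiao et al. (2024). A network is
$$f(x)=\sigma_L(W_L\,\sigma_{L-1}(\cdots\sigma_1(W_1x)\cdots)),\qquad W_i\in\mathbb R^{m_i\times m_{i-1}},$$
with $m_0=d$, $m_L=k$ and $\bar m=\max_i m_i$. Each fixed activation $\sigma_i$ is $\rho_i$-Lipschitz in the Euclidean norm and vanishes at $0$. It is *coordinatewise* if it applies a scalar function to each coordinate.

The matrix norms $\|\cdot\|_p$ are entrywise, and $\|\cdot\|_\sigma$ is the spectral norm. The weights satisfy $\|W_i\|_\sigma\le s_i$ and $\|W_i\|_1\le a_i$. Since $\|W\|_\sigma\le\|W\|_1$, we may assume $s_i\le a_i$.

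The loss $\ell(\cdot,y)$ takes values in $[0,1]$ and is $\rho$-Lipschitz in the Euclidean norm. Each input $x$ has a perturbation set $\mathcal B(x)$, and the robust loss is
$$\tilde h_f(x,y)=\sup_{x'\in\mathcal B(x)}\ell(f(x'),y).$$
The sample $\mathcal S=\{(x_j,y_j)\}_{j=1}^n$ is drawn i.i.d. from $\mathcal D$, and $\|x'\|_2\le\tilde B$ on every $\mathcal B(x_j)$. We make the usual measurability assumptions. Put
$$P=\tilde B\rho\prod_{i=1}^L\rho_is_i,\qquad r_i=\frac{a_i}{s_i},\qquad R=\sum_{i=1}^Lr_i,\qquad \Psi=R^{1/2}(R+Lr_1)^{1/4}.$$
Thus $\Psi=O(R^{3/4})$ whenever $r_1$ is at most a constant times the average ratio.

**Theorem 1.** *With probability at least $1-\delta$, every network in the class satisfies*
$$\mathbb E_{\mathcal D}\tilde h_f-\mathbb E_{\mathcal S}\tilde h_f\le\frac{C\,P\,\Gamma\,\ln^5(3n\bar mR)}{\sqrt n}+3\sqrt{\frac{\ln(2/\delta)}{2n}},$$
*where $C$ is an absolute constant and $\Gamma$ is as follows.*

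- *(a) For arbitrary activations and perturbation sets, $\Gamma=R$.*
- *(b) For coordinatewise activations and arbitrary perturbation sets, $\Gamma=\Psi+r_1+r_L$.*
- *(c) In (b), the summand $r_1$ may be dropped if $\mathcal B(x)=\{x':\|x'-x\|_p\le\varepsilon\}$ with $p\in\{1,2,\infty\}$ and $\varepsilon\ge0$. Independently, the summand $r_L$ may be dropped if the loss is $\rho$-Lipschitz in $\|\cdot\|_\infty$.*

Theorem 1 of Xiao et al. (2024) has $\Gamma=(\sum_i r_i^{2/3})^{3/2}\ge R$, with fewer logarithms. Since $L,r_1\le R$, we have $\Psi\le2^{1/4}R$. So each part of Theorem 1 is at least as strong as theirs, up to logarithms, for all norm bounds.

For the converse, take $\tilde B=\rho=\rho_i=s_i=1$ and $a_i=r$. Write
$$\mathrm{Gap}=\mathbb E\sup_f\big(\mathbb E_{\mathcal D}\tilde h_f-\mathbb E_{\mathcal S}\tilde h_f\big).$$

**Theorem 2.** *For each $\eta\in(0,1/2)$ there are $c,C>0$ such that, if $r\ge C$ and $n\ge(Lr)^2$, each statement below holds for some widths, loss and distribution. The loss is $1$-Lipschitz in $\|\cdot\|_\infty$, except in (c), where it is $1$-Lipschitz in $\|\cdot\|_2$.*

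- *(a) With ReLU activations, no attack and $C\ln r\le L\le r$: $\ \mathrm{Gap}\ge c(Lr)^{3/4-\eta}/\sqrt n$.*
- *(b) With ReLU activations and suitable perturbation sets: $\ \mathrm{Gap}\ge cr/\sqrt n$.*
- *(c) With ReLU activations and no attack: $\ \mathrm{Gap}\ge cr/\sqrt n$.*
- *(d) With suitable Lipschitz activations, no attack and $C\le L\le r$: $\ \mathrm{Gap}\ge cLr/\sqrt n$.*

Each extra hypothesis in Theorem 1 is therefore needed for the gain it gives. The two theorems also refine the comparison between robust and standard generalization. Consider ReLU networks with an $\ell_\infty$-Lipschitz loss. In the depth range of (a), the three usual attacks leave the worst-case exponent unchanged. Arbitrary perturbation sets, however, are polynomially harder than no attack when $L$ is polynomially smaller than $r^{1/3}$.

### 1.2 Technical Overview

Suppose that all $r_i$ equal $r$. Rounding the weights at random to a grid of step $\Delta$ leaves about $R/\Delta$ nonzero entries and perturbs each neuron by about $\Delta$.

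If these perturbations were independent and centered, the next matrix would turn them into an error of squared norm about $\Delta^2\|W_{i+1}\|_2^2\le\Delta^2r$. Squared errors would also add across layers, for a total of $\Delta^2R$. Accuracy $\epsilon$ would then require $\Delta\approx\epsilon/\sqrt R$, and hence only $R^{3/2}/\epsilon$ nonzero entries. The square root in Dudley's integral gives the exponent $3/4$.

Three steps turn this calculation into a proof.

1. The activation biases the rounding error. We remove almost all of the bias by adding rare corrections computed on finer grids.
2. In a wide layer, the vector of perturbations can have large Euclidean norm. We find a weaker property, *admissibility*, that passes from layer to layer and still gives subgaussian tails.
3. The attack depends on the network. We replace all perturbation sets by one of a small family of finite sets, each of logarithmic size $\tilde O(r_1/\epsilon^2)$. The tails are strong enough for a union bound over such a set.

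## 2 Preliminaries and the Main Challenge

### 2.1 Preliminaries

Unless stated otherwise, $C$ and $c$ are absolute constants whose values may change. We write $\mathcal N(\mathcal A,\epsilon,\|\cdot\|)$ for the least number of radius-$\epsilon$ balls, with arbitrary centers, that cover $\mathcal A$. The Euclidean unit ball is $\mathbb B$.

**Normalization.** Let $P_i=\tilde B\prod_{j\le i}\rho_js_j$. Replace $x$ by $x/\tilde B$, $W_i$ by $W_i/s_i$, $\sigma_i(v)$ by $\sigma_i(s_iP_{i-1}v)/P_i$, and $\ell(v,y)$ by $\ell(P_Lv,y)$. The losses do not change. We may therefore assume that perturbed inputs lie in $\mathbb B$, that activations are $1$-Lipschitz, that the loss is $P$-Lipschitz, and that
$$W_i\in\mathcal W_i=\{W:\|W\|_\sigma\le1,\ \|W\|_1\le r_i\}.$$
Every row and column of $W_i$ has Euclidean norm at most $1$. Its entries are at most $1$ in absolute value, so $\|W_i\|_2^2\le r_i$. Let $\mathcal F$ be this class of networks, and let $\tilde{\mathcal H}_{|\mathcal S}\subset\mathbb R^n$ be the set of their robust loss vectors.

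**Standard tools.** A random vector $\zeta$ is *$\kappa$-subgaussian* if $\mathbb Ee^{\langle g,\zeta\rangle}\le e^{\kappa^2\|g\|_2^2/2}$ for all $g$. We use the following facts; see Vershynin (2018) for all but the last.

- **(T1) Maurey's lemma.** For $\epsilon\le1$, the set $\mathcal W_i$ contains an $\epsilon$-net in $\|\cdot\|_2$ of logarithmic size at most $Cr_i^2\ln(2\bar m)/\epsilon^2$.
- **(T2) Sudakov's inequality.** The ellipsoid $W\mathbb B$ contains a Euclidean $\epsilon$-net of logarithmic size at most $C\|W\|_2^2/\epsilon^2$.
- **(T3) Bernstein's inequality.** Let $Y_j$ be independent centered symmetric $m\times m$ matrices, possibly with $m=1$. If $\|Y_j\|_\sigma\le M$ and $\|\sum_j\mathbb EY_j^2\|_\sigma\le v$, then $\mathbb P(\|\sum_jY_j\|_\sigma>\sqrt{2vu}+Mu)\le2me^{-u}$.
- **(T4) Subgaussian sums.** If $\mathbb Ee^{X^2/\kappa^2}\le2$, then $X-\mathbb EX$ is $C\kappa$-subgaussian. By the exponential maximal inequality, a martingale that starts at $0$ and has $L$ conditionally $\kappa$-subgaussian increments ever exceeds $\kappa\sqrt{2Lu}$ with probability at most $e^{-u}$.
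- **(T5) Quadratic forms** (Hsu et al., 2012). If $\zeta$ is $\kappa$-subgaussian and $\|W\|_\sigma\le1$, then $\mathbb P\big(\|W\zeta\|_2^2>\kappa^2(2\|W\|_2^2+3u)\big)\le e^{-u}$.

**Random rounding.** A *$\Delta$-rounding* $\hat w$ of $w$ rounds each entry independently to an adjacent multiple of $\Delta$, so that $\mathbb E\hat w=w$. The error $\hat w-w$ is $(\Delta/2)$-subgaussian by Hoeffding's lemma, and
$$|\hat w_b-w_b|\le\Delta,\qquad\mathbb E(\hat w_b-w_b)^2\le\Delta\min(|w_b|,\Delta),\qquad\mathbb E|\operatorname{supp}\hat w|\le\|w\|_1/\Delta.\tag{1}$$

### 2.2 What a Uniform Cover Loses

Xiao et al. (2024) approximate layer $i$ within $\epsilon_i$ on all of its inputs, at entropy cost about $r_i^2/\epsilon_i^2$, and require $\sum_i\epsilon_i\le\epsilon$. This allows the errors of all layers to align. It also pays for the full error of a layer, although the next matrix discards most directions. Random approximations avoid both losses at a fixed input. The challenge is to keep these gains when an adversary chooses the input after the approximation is drawn.

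## 3 Covering Numbers of Adversarial Function Classes

### 3.1 Statements

**Step (I): Finite input sets.** Let $0<\epsilon\le1$ and $t\ge1$, and let $\mathcal X\subset\mathbb B$ have at most $e^t$ points. Write $\|f\|_{\mathcal X,p}=\max_{x\in\mathcal X}\|f(x)\|_p$. Set
$$\Lambda=\lceil C_0\ln(3\bar mRt/\epsilon)\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

**Proposition 3.** *For arbitrary activations,*
$$\ln\mathcal N(\mathcal F,\epsilon,\|\cdot\|_{\mathcal X,2})\le C\Lambda\Big(\frac{R^2}{\epsilon^2}+\frac{R\sqrt{Lt}}{\epsilon}\Big).$$

**Proposition 4.** *For coordinatewise activations,*
$$\ln\mathcal N(\mathcal F,2\epsilon,\|\cdot\|_{\mathcal X,\infty})\le\frac{C\Lambda^7R\sqrt{R+Lt}}{\epsilon}.$$
*The same bound holds for $\|\cdot\|_{\mathcal X,2}$ after adding $C\Lambda r_L^2/\epsilon^2$.*

**Step (II): From attacks to finite sets.** For general attacks we use a net of the image of the first layer. For norm balls, the next lemma gives a cheaper reduction.

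**Lemma 5.** *Let $p\in\{1,2,\infty\}$, and let $A$ be the largest $\ell_p$ ball centered at $0$ inside $\mathbb B\subset\mathbb R^d$. Put $d'=Cr_1\ln(2\bar m)/\epsilon^2$. There is a family of at most $\exp(Cd'\ln(2d))$ diagonal matrices $D$, each of rank at most $d'$ and with $DA\subset3\mathbb B$, that has the following property.*

*For every $W\in\mathcal W_1$ there are a member $D$ and a matrix $V$, with $\|V\|_\sigma\le2$ and $\|V\|_1\le9r_1$, such that $WA$ and $VDA$ are within Euclidean Hausdorff distance $\epsilon$.*

**Theorem 6.** *In each case of Theorem 1, for $1/n\le\epsilon\le1$,*
$$\ln\mathcal N(\tilde{\mathcal H}_{|\mathcal S},CP\epsilon,\|\cdot\|_\infty)\le\frac{C\,\Gamma^2\ln^8(3n\bar mR)}{\epsilon^2}.$$

**Step (III): Dudley's integral.** This step is carried out in Section 4. Proposition 3 and Lemma 5 are proved in Appendix A.

### 3.2 A Sparse, Nearly Unbiased Neuron

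Set
$$\tau=\frac{\epsilon}{\Lambda\sqrt{R+Lt}},\qquad\kappa=\frac{\tau}{\Lambda},\qquad\Delta=\frac{\kappa}{\Lambda^3},\qquad\Delta_l=2^{-l}\Delta .$$

Consider a neuron $z\mapsto\sigma(\langle w,z\rangle)$, and put $\theta_w=\tau^2(\|w\|_1+1/\bar m)$. Let $K$ be the largest $l\ge0$ with $\Delta_l\ge\theta_w$, or let $K=0$ if there is none. Then $\Delta_K<2\theta_w$ and $K\le\log_2(\bar m/\tau)\le\Lambda-1$.

Independently draw $\Delta_l$-roundings $w^{(l)}$ of $w$ for $0\le l\le K$, and variables $\chi_l\sim\mathrm{Bernoulli}(2^{-l})$ for $1\le l\le K$. Define
$$\phi_w(z)=\sigma(\langle w^{(0)},z\rangle)+\sum_{l=1}^K2^l\chi_l\Big[\sigma(\langle w^{(l)},z\rangle)-\sigma(\langle w^{(l-1)},z\rangle)\Big].\tag{2}$$

Randomized telescoping is a known debiasing device (Rhee and Glynn, 2015). Daniely and Granot (2024) applied it to the neurons of two-layer networks and bounded its variance. We need tail bounds, and we need them on the noisy inputs produced by earlier layers.

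**Definition.** A vector $z$ is *admissible* for a matrix $W$ if $z=z'+z''$, where $\|z'\|_2\le3$, $\|z''\|_\infty\le\tau$, and
$$\sum_b\min(|w_b|,\Delta)\,(z''_b)^2\le\Lambda^2\Delta\qquad\text{for every row }w\text{ of }W.$$

**Lemma 7.** *Let $z$ be admissible for $W\in\mathcal W_i$, let $w$ be a row of $W$, and put $\xi=\phi_w(z)-\sigma(\langle w,z\rangle)$.*

*(i) We have $\mathbb E\xi^2\le3\Lambda\Delta\sum_b|w_b|z_b^2$.*

*(ii) The truncation $\bar\xi=\xi\,\mathbf 1\{|\xi|\le6\kappa/(\Lambda\tau)\}$ satisfies*
$$\mathbb P(\bar\xi\ne\xi)\le4\Lambda e^{-1/\tau^2},\qquad\mathbb Ee^{\bar\xi^2/\kappa^2}\le2,\qquad|\mathbb E\bar\xi|\le5\Lambda\theta_w .$$

*Proof.* Put $y=\langle w,z\rangle$ and $X_l=\langle w^{(l)}-w,z\rangle$. The $X_l$ are independent and centered.

Given the roundings, $\xi$ has mean $\sigma(y+X_K)-\sigma(y)$ and variance at most $\sum_{l\ge1}2^l(X_l-X_{l-1})^2$. By (1), $\mathbb EX_l^2\le\Delta_l\sum_b|w_b|z_b^2$. Hence $\mathbb E\xi^2\le(1+3K)\Delta\sum_b|w_b|z_b^2$, which proves (i).

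For (ii), we claim that for $0\le l\le K$,
$$\sum_b\min(|w_b|,\Delta_l)(z_b'')^2\le\Lambda^2\Delta_l .$$
For $l=0$ this is admissibility. For $l\ge1$ the sum is at most $\tau^2\|w\|_1\le\theta_w\le\Delta_l$.

Split $X_l$ according to $z=z'+z''$. The first part is $(3\Delta_l/2)$-subgaussian. The second is a sum of independent centered terms bounded by $\tau\Delta_l$, and by the claim its variance is at most $\Lambda^2\Delta_l^2$. Using (T3), we obtain
$$(\mathbb EX_l^2)^{1/2}\le2\Lambda\Delta_l,\qquad\mathbb P\big(|X_l|>2\Lambda\Delta_l\sqrt u\big)\le4e^{-u}\quad(0\le u\le\tau^{-2}).$$

Since $\sigma$ is $1$-Lipschitz, $|\xi|\le3\sum_{l=0}^K2^l|X_l|$. A union bound over $l$ gives
$$\mathbb P\big(|\xi|>6\kappa\sqrt u/\Lambda\big)\le4\Lambda e^{-u}\qquad(0\le u\le\tau^{-2}).$$
Taking $u=\tau^{-2}$ proves the first assertion.

It follows that $U=(\Lambda\bar\xi/(6\kappa))^2$ satisfies $\mathbb P(U>u)\le4\Lambda e^{-u}$ for every $u\ge0$. Thus $\mathbb Ee^{U/2}\le1+4\Lambda$. Jensen's inequality gives $\mathbb Ee^{\bar\xi^2/\kappa^2}\le(1+4\Lambda)^{72/\Lambda^2}\le2$.

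Finally, $|\mathbb E\xi|\le\mathbb E|X_K|\le4\Lambda\theta_w$ and $(\mathbb E\xi^2)^{1/2}\le6\Lambda^2\Delta\le1$. By Cauchy–Schwarz and $1/\tau\ge\Lambda$,
$$|\mathbb E\bar\xi-\mathbb E\xi|\le2\sqrt\Lambda\,e^{-1/(2\tau^2)}\le\tau^2/\bar m\le\theta_w.\qquad\blacksquare$$

Let $\Phi_i$ be layer $i$ with every neuron replaced, independently, by (2).

**Lemma 8.** *Let $i<L$, let $z$ be admissible for $W_i$, and suppose $\|W_iz\|_2\le2$. Write $\Phi_i(z)=\sigma_i(W_iz)+\xi$, and let $\bar\xi$ be the coordinatewise truncation of $\xi$. Except with probability $8\Lambda\bar me^{-1/\tau^2}$, we have $\xi=\bar\xi$ and $\Phi_i(z)$ is admissible for $W_{i+1}$.*

*Proof.* By Lemma 7, $\xi\ne\bar\xi$ has probability at most $4\Lambda\bar me^{-1/\tau^2}$. Write $\bar\xi=\xi'+\xi''$, where $\xi'$ keeps the coordinates larger than $\tau$ in absolute value. We check the definition for the decomposition $(\sigma_i(W_iz)+\xi')+\xi''$.

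By Lemma 7(ii),
$$\mathbb E\exp\big((\xi_j')^2/(2\kappa^2)\big)\le1+2e^{-\tau^2/(2\kappa^2)}\le1+1/\bar m.$$
Independence gives $\mathbb P(\|\xi'\|_2>1)\le e^{1-1/(2\kappa^2)}\le3e^{-1/\tau^2}$. Outside this event, the first summand has norm at most $3$.

Now fix a row $v$ of $W_{i+1}$, write $W=W_i$, and put $S_v=\sum_j\min(|v_j|,\Delta)(\xi_j'')^2$. Cauchy–Schwarz gives $\sum_j|v_j||W_{jb}|\le1$ for each $b$. Also $\sum_{j,b}|v_j||W_{jb}|\le r_i$. Apply the first inequality to $z'$ and the second to $z''$. By Lemma 7(i),
$$\mathbb ES_v\le3\Lambda\Delta\sum_{j,b}|v_j||W_{jb}|z_b^2\le6\Lambda\Delta(9+\tau^2r_i)\le60\Lambda\Delta .$$

The summands of $S_v$ are independent and lie in $[0,\Delta\tau^2]$. Using $e^a\le1+2a$ on $[0,1]$, we get
$$\mathbb E\exp\big(S_v/(\Delta\tau^2)\big)\le\exp\big(2\,\mathbb ES_v/(\Delta\tau^2)\big).$$
Therefore $S_v\le2\,\mathbb ES_v+\Delta\le\Lambda^2\Delta$, except with probability $e^{-1/\tau^2}$. A union bound over the rows finishes the proof. $\blacksquare$

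### 3.3 Proof of Proposition 4

Fix $f\in\mathcal F$ and let $\hat f=\Phi_L\circ\cdots\circ\Phi_1$.

**Accuracy at one input.** Fix $x\in\mathcal X$. Let $z_i$ and $\hat z_i$ be the outputs of the first $i$ layers of $f$ and $\hat f$, with $z_0=\hat z_0=x$. We measure the error *after* the next matrix has acted:
$$\omega_i=\|W_i(\hat z_{i-1}-z_{i-1})\|_2 .$$
Let $G_i$ be the event that, for all $j\le i$, we have $\omega_j\le\epsilon$ and $\hat z_{j-1}$ is admissible for $W_j$. This event depends only on $\Phi_1,\dots,\Phi_{i-1}$, and $G_1$ always holds. On $G_i$ we have $\|W_i\hat z_{i-1}\|_2\le2$.

On $G_i$, write $\hat z_i=\sigma_i(W_i\hat z_{i-1})+\xi_i$. Decompose the truncation as $\bar\xi_i=b_i+\zeta_i$, where $b_i$ is its conditional mean given the earlier layers. For $i<L$, put
$$g_i=W_{i+1}\big(\sigma_i(W_i\hat z_{i-1})-z_i+b_i\big).$$
Off $G_i$, set $b_i$, $\zeta_i$ and $g_i$ to zero.

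The coordinates of $\zeta_i$ are conditionally independent. By Lemma 7 and (T4), $\zeta_i$ is conditionally $C\kappa$-subgaussian, and
$$\sum_i\|b_i\|_2\le\sum_i5\Lambda\tau^2(r_i+1)\le10\epsilon/\Lambda .$$
In particular, $\|g_i\|_2\le\omega_i+\|b_i\|_2\le2\epsilon$ on $G_i$. On $G_i\cap\{\xi_i=\bar\xi_i\}$ we therefore have
$$\omega_{i+1}^2=\|g_i+W_{i+1}\zeta_i\|_2^2\le\omega_i^2+3\epsilon\|b_i\|_2+2\langle g_i,W_{i+1}\zeta_i\rangle+\|W_{i+1}\zeta_i\|_2^2.\tag{3}$$

Put $u=t+\Lambda$, so that $u\le2\Lambda t$ and $u\le\min(\tau^{-2},\epsilon^2/\kappa^2)$. Consider the following four statements.

1. For each $i<L$, if $G_i$ holds, then so does the conclusion of Lemma 8.
2. All partial sums of $\langle g_i,W_{i+1}\zeta_i\rangle$ are at most $C\epsilon\kappa\sqrt{Lu}$.
3. For each $i<L$, $\|W_{i+1}\zeta_i\|_2^2\le C\kappa^2(r_{i+1}+u)$.
4. If $G_L$ holds, then $\|\xi_L\|_\infty\le\epsilon$.

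By Lemma 8, (T4), (T5) and Lemma 7(ii), respectively, they all hold except with probability $CL\Lambda\bar me^{-u}\le e^{-t}/4$.

Suppose they hold, and suppose $G_j$ holds for some $j<L$. Summing (3) from $\omega_1=0$ gives
$$\omega_{j+1}^2\le\frac{30\epsilon^2}{\Lambda}+C\epsilon\kappa\sqrt{Lu}+C\kappa^2(R+Lu)\le\frac{C\epsilon^2}{\Lambda}\le\epsilon^2 .$$
Together with statement 1, this gives $G_{j+1}$. By induction $G_L$ holds, and so
$$\|\hat f(x)-f(x)\|_\infty\le\omega_L+\|\xi_L\|_\infty\le2\epsilon.$$
A union bound over $\mathcal X$ shows that $\|\hat f-f\|_{\mathcal X,\infty}\le2\epsilon$ with probability at least $3/4$.

**Counting.** Since $\sigma(0)=0$, the function (2) is determined by the vectors $w^{(0)}$, $\chi_lw^{(l)}$ and $\chi_lw^{(l-1)}$, padded with zero vectors for $K<l<\Lambda$. By (1), their expected number of nonzero entries is at most
$$(1+3K/2)\|w\|_1/\Delta\le2\Lambda\|w\|_1/\Delta.$$
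With probability at least $1/2$, the description of $\hat f$ thus has at most $4\Lambda R/\Delta$ nonzero entries. Some realization is therefore both sparse and accurate.

Each nonzero entry has at most $2\Lambda L\bar m^2$ possible positions, and its value lies in $2^{-\Lambda}\Delta\mathbb Z\cap[-2,2]$. This leaves at most $e^{C\Lambda}$ choices per entry. The sparse descriptions form a set that does not depend on $f$, and its logarithmic size is at most
$$C\Lambda^2R/\Delta=C\Lambda^7R\sqrt{R+Lt}/\epsilon .$$

**Euclidean outputs.** First replace $W_L$ by the nearest member $W_L'$ of the net in (T1). This moves $f$ by at most $\epsilon$. Apply the construction to the modified network, but output $\sigma_L(W_L'\hat z_{L-1})$. The further Euclidean error is at most $\omega_L\le\epsilon$. Recording $W_L'$ adds $C\Lambda r_L^2/\epsilon^2$ to the logarithmic size. $\blacksquare$

### 3.4 Proof of Theorem 6

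**Arbitrary perturbation sets.** Fix a member $W_1'$ of the net of $\mathcal W_1$ in (T1). By (T2), there are a set $\mathcal X\subset\mathbb B$ with $\ln|\mathcal X|\le t=Cr_1/\epsilon^2$ and a map $\pi:\mathbb B\to\mathcal X$ such that $\|W_1'(x-\pi x)\|_2\le\epsilon$.

Every network with $\|W_1-W_1'\|_2\le\epsilon$ then satisfies $\|f(x)-f(\pi x)\|_2\le3\epsilon$ on $\mathbb B$. Let $\hat f$ approximate $f$ on $\mathcal X$ as in Proposition 3 or 4, using the output norm in which the loss is Lipschitz. Then, for every $j$,
$$\Big|\tilde h_f(x_j,y_j)-\sup_{x'\in\mathcal B(x_j)}\ell(\hat f(\pi x'),y_j)\Big|\le5P\epsilon .$$

It remains to count the pairs $(W_1',\hat f)$. We have $\Lambda\le C\ln(3n\bar mR)$ and
$$R\sqrt{Lt}/\epsilon\le CR^2/\epsilon^2,\qquad R\sqrt{R+Lt}/\epsilon\le C\Psi^2/\epsilon^2 .$$
The choice of $W_1'$ adds $C\Lambda r_1^2/\epsilon^2$. This proves cases (a) and (b), and the removal of $r_L$ in (c).

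**Norm balls.** After normalization, $\mathcal B(x_j)=x_j+\lambda A\subset\mathbb B$, with $A$ as in Lemma 5. Since $A$ is symmetric, $\|x_j\|_2\le1$ and $0\le\lambda\le1$.

Write $f(x)=F(W_1x)$, where $F$ is $1$-Lipschitz, and take $D$ and $V$ from Lemma 5. The set $\lambda DA$ lies in a ball of radius $3$ and dimension at most $d'$. It therefore contains an $\epsilon$-net $\mathcal Z_D$ of size at most $(7/\epsilon)^{d'}$, and
$$\Big|\tilde h_f(x_j,y_j)-\max_{z\in\mathcal Z_D}\ell\big(F(W_1x_j+Vz),y_j\big)\Big|\le3P\epsilon .$$

The map $(x,z)\mapsto F(W_1x+Vz)$ is a depth-$L$ network. Its first matrix $[W_1,V]$ has spectral norm at most $3$ and $\ell_1$ norm at most $10r_1$. We need its values only on $\{x_1,\dots,x_n\}\times\mathcal Z_D$. This set depends on $f$ only through $D$, lies in $4\mathbb B$, and has logarithmic size at most
$$t=Cr_1\ln^2(3n\bar mR)/\epsilon^2 .$$

Normalize again, which changes $r_1$ and the accuracy by constant factors, and apply Proposition 4. The resulting entropy is at most $C\Psi^2\ln^8(3n\bar mR)/\epsilon^2$, plus the $r_L$ term if Euclidean outputs are needed. The choice of $D$ adds $Cd'\ln(2d)$, which is absorbed because $r_1\le\Psi^2$. $\blacksquare$

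## 4 Adversarially Robust Generalization

**Proof of Theorem 1.** The ARC is
$$\mathcal R(\tilde{\mathcal H}_{|\mathcal S})=\frac1n\,\mathbb E\sup_f\sum_j\varsigma_j\tilde h_f(x_j,y_j),$$
where the $\varsigma_j$ are independent uniform signs. With probability at least $1-\delta$, the gap of every $f$ is at most $2\mathcal R(\tilde{\mathcal H}_{|\mathcal S})+3\sqrt{\ln(2/\delta)/(2n)}$ (Mohri et al., 2018; Yin et al., 2019). Dudley's inequality gives, for every $\alpha>0$,
$$\mathcal R(\tilde{\mathcal H}_{|\mathcal S})\le C\alpha+\frac C{\sqrt n}\int_\alpha^\infty\sqrt{\ln\mathcal N(\tilde{\mathcal H}_{|\mathcal S},u,\|\cdot\|_\infty)}\,du .$$
All loss vectors lie within distance $P$ of that of the zero network, so the integrand vanishes for $u\ge P$. Take $\alpha=CP/n$ and apply Theorem 6. $\blacksquare$

**Margin bounds.** The margin $v_y-\max_{y'\ne y}v_{y'}$ is $2$-Lipschitz in $\|\cdot\|_\infty$, so the ramp loss at margin $\gamma$ has $\rho=2/\gamma$ in that norm. Consider coordinatewise activations and an $\ell_1$, $\ell_2$ or $\ell_\infty$ attack. By Theorem 1(c), the robust test error exceeds the empirical robust $\gamma$-margin error by at most
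$$\tilde O\Big(\frac{\tilde B\prod_i\rho_is_i}{\gamma\sqrt n}\,\Psi+\sqrt{\frac{\ln(2/\delta)}n}\Big).$$

### 4.1 Comparison with Existing Bounds

Take $P=1$ and $r_i=r$. In the margin setting above, a gap of $\epsilon$ requires $\tilde O((Lr)^{3/2}/\epsilon^2)$ samples by Theorem 1. The bound of Xiao et al. (2024) requires $\tilde O(L^3r^2/\epsilon^2)$.

The robust bounds of Xiao et al. (2022, 2023) and Mustafa et al. (2022) contain polynomial factors of the width or dimension. They can be better for narrow networks, but they give no comparable guarantee for the class studied here.

Without an attack, the $(2,1)$-norm bound of Bartlett et al. (2017) also gives $\tilde O(L^3r^2/\epsilon^2)$ on this class, because that norm equals the $\ell_1$ norm on diagonal matrices.

Shamir (2026) recently treated the larger class defined by spectral and Frobenius norms, with coordinatewise activations, scalar outputs and no attack. With $\|W_i\|_2^2\le r$, his theorem gives $\tilde O(Lr^2/\epsilon^4)$. On the $\ell_1$ class our bound is smaller whenever $L\le r/\epsilon^4$, up to logarithms, and it also holds under attack.

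## 5 Related Work

**Robust generalization.** Yin et al. (2019) and Awasthi et al. (2020) studied the ARC of linear and shallow models. The closest work is Xiao et al. (2024), whose setting we adopt. Their Maurey cover remains in our proof for the first and last matrices, and Theorem 2 shows that its cost is unavoidable there in general.

**Random compression.** Unbiased descriptions with controlled variance underlie the approximate description length of Daniely and Granot (2019, 2024). Shamir (2026) also adds variances across layers, and samples neurons rather than weights. These arguments control the error at a fixed input or on average over a sample. Admissibility and the simultaneous bound of Proposition 4 are what allow an adversary here. Lemma 5 adapts standard sampling arguments for ellipsoids and zonoids (Rudelson, 1999; Bourgain et al., 1989).

**Lower bounds.** Theorem 2(b) adapts a construction of Feldman (2016). Parts (c) and (d) use Lipschitz interpolation on separated sets, as do Daniely and Granot (2024) and Magen and Shamir (2023). Part (a) decodes a product code block by block. Decoding in small space is familiar from stream-decodable codes (Gupta et al., 2024); here it must be done by contractive ReLU layers.

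## 6 Conclusion

For networks constrained in spectral and entrywise $\ell_1$ norm, we improved the robust generalization bound in both depth and norm. For equal ratios and $\ln r\lesssim L\le r$, the exponents are optimal in all three settings of Table 1. We do not claim optimality for $L\gg r$, and we have not optimized the logarithms. It remains open whether the summand $r_1$ can be dropped for every $\ell_p$ attack.

## References

- Awasthi, Frank and Mohri (2020). Adversarial learning guarantees for linear hypotheses and neural networks. ICML.
- Bartlett, Foster and Telgarsky (2017). Spectrally-normalized margin bounds for neural networks. NeurIPS.
- Bourgain, Lindenstrauss and Milman (1989). Approximation of zonoids by zonotopes. Acta Math.
- Daniely and Granot (2019). Generalization bounds for neural networks via approximate description length. NeurIPS.
- Daniely and Granot (2024). On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. ALT.
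- Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS.
- Gupta, Guruswami and Singhal (2024). Tight bounds for stream decodable error-correcting codes. Preprint.
- Hsu, Kakade and Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab.
- Khim and Loh (2018). Adversarial risk bounds via function transformation. Preprint.
- Magen and Shamir (2023). Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.
- Mohri, Rostamizadeh and Talwalkar (2018). *Foundations of Machine Learning*, 2nd edition.
- Mustafa, Lei and Kloft (2022). On the generalization analysis of adversarial learning. ICML.
- Rhee and Glynn (2015). Unbiased estimation with square root convergence for SDE models. Oper. Res.
- Rudelson (1999). Random vectors in the isotropic position. J. Funct. Anal.
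- Shamir (2026). A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.
- Vershynin (2018). *High-Dimensional Probability*.
- Xiao, Fan, Sun and Luo (2022). Adversarial Rademacher complexity of deep neural networks. arXiv:2211.14966.
- Xiao, Sun and Luo (2023). PAC-Bayesian spectrally-normalized bounds for adversarially robust generalization. NeurIPS.
- Xiao, Sun, Long and Su (2024). Bridging the gap: Rademacher complexity in robust and standard generalization. COLT.
- Yin, Ramchandran and Bartlett (2019). Rademacher complexity for adversarially robust generalization. ICML.

## Appendix A. Proofs of the Technical Results

### A.1 Proof of Proposition 3

In this proof, take $\Delta=c\min(\epsilon^2/R,\ \epsilon/\sqrt{Lt})$. Let $\hat f$ be the network whose matrices are independent $\Delta$-roundings $W_i+E_i$. By (1) and Markov's inequality, with probability at least $1/2$ it has at most $4R/\Delta$ nonzero weights and $\sum_i\|E_i\|_2^2\le4\Delta R$.

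Fix $x\in\mathcal X$, and let $z_i$ and $\hat z_i$ be the layer outputs of $f$ and $\hat f$. Put $\omega_i=\|\hat z_i-z_i\|_2$ and $g_i=W_i(\hat z_{i-1}-z_{i-1})$. If $\omega_{i-1}\le\epsilon$, then $\|\hat z_{i-1}\|_2\le2$ and
$$\omega_i^2\le\|g_i+E_i\hat z_{i-1}\|_2^2\le\omega_{i-1}^2+2\langle g_i,E_i\hat z_{i-1}\rangle+4\|E_i\|_2^2 .$$

Stop the sum of the inner products at the first $i$ with $\omega_i>\epsilon$. Its increments are conditionally $\epsilon\Delta$-subgaussian. By (T4) and a union bound, with probability at least $3/4$ the stopped sum never exceeds $C\epsilon\Delta\sqrt{Lt}$ for any $x\in\mathcal X$.

On the intersection of the two events, up to and including the stopping index,
$$\omega_i^2\le C\epsilon\Delta\sqrt{Lt}+16\Delta R\le\epsilon^2$$
if $c$ is small. So the sum is never stopped, and $\|\hat f-f\|_{\mathcal X,2}\le\epsilon$. There are at most $\exp(C\Lambda R/\Delta)$ networks on this grid with at most $4R/\Delta$ nonzero weights, all in $[-2,2]$. $\blacksquare$

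### A.2 Proof of Lemma 5

Write $r=r_1$, let $w_j$ be the columns of $W$, and let $W=U\Sigma Q^\top$ be a thin singular value decomposition. Put $u_j=\Sigma^{1/2}Q^\top e_j$. Then
$$w_j=U\Sigma^{1/2}u_j,\qquad\|w_j\|_2\le\|u_j\|_2,\qquad\sum_ju_ju_j^\top=\Sigma,\qquad\sum_j\|u_j\|_2^2=\operatorname{tr}\Sigma\le\|W\|_1\le r .$$

Let $K=C\ln(2\bar m)/\epsilon^2$. Let $\pi_j\in[1/d,1]$ be the least integer power of $2$ that is at least $\min\{1,K(\|u_j\|_2^2+r/d)\}$. Draw independent $\chi_j\sim\mathrm{Bernoulli}(\pi_j)$ and set
$$V=W\operatorname{diag}(\chi_j\pi_j^{-1/2}),\qquad D=\operatorname{diag}(\chi_j\pi_j^{1/p-1/2}).$$

Each of the following five inequalities holds with probability at least $8/9$:
$$\sum_j\chi_j\le36Kr,\qquad\|V\|_1\le9r,\qquad\sum_j\chi_j/\pi_j\le9d,\tag{4}$$
$$\Big\|\sum_j(\chi_j/\pi_j-1)u_ju_j^\top\Big\|_\sigma\le\epsilon,\tag{5}$$
$$\sup_{g\in\mathbb B}\Big|\sum_j(\chi_j/\pi_j-1)|\langle w_j,g\rangle|\Big|\le\epsilon\sqrt d.\tag{6}$$

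The three inequalities in (4) follow from Markov's inequality. In (5) and (6), only indices with $\pi_j<1$ contribute. For (5), apply (T3) with $M=v=1/K$. For (6), symmetrization and the contraction inequality bound the expectation by
$$4\Big(\sum_{j:\pi_j<1}\|w_j\|_2^2/\pi_j\Big)^{1/2}\le4\sqrt{d/K},$$
and Markov's inequality applies again.

Fix an outcome on which all five hold. For a unit vector $g$, (5) gives
$$\big|\|V^\top g\|_2^2-\|W^\top g\|_2^2\big|\le\epsilon\,g^\top U\Sigma U^\top g\le\epsilon\|W^\top g\|_2 .$$
Hence
$$\big|\|V^\top g\|_2-\|W^\top g\|_2\big|\le\epsilon,\tag{7}$$
and in particular $\|V\|_\sigma\le2$.

The Hausdorff distance between compact convex sets is the largest difference of their support functions on unit vectors. We bound it in each case.

- For $p=2$, we have $VD=V$, and (7) is the required bound.
- For $p=\infty$, we have $A=d^{-1/2}[-1,1]^d$ and $VD=W\operatorname{diag}(\chi_j/\pi_j)$, so (6) is the required bound.
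- For $p=1$, the support functions are $\max_j|\langle w_j,g\rangle|$ and $\max_j\chi_j|\langle w_j,g\rangle|$. A discarded column has $\pi_j<1$, and so $\|w_j\|_2\le K^{-1/2}\le\epsilon$.

For $p\le2$ the entries of $D$ are at most $1$, so $DA\subset\mathbb B$. For $p=\infty$, (4) gives $DA\subset3\mathbb B$. Finally, $D$ is specified by at most $36Kr$ pairs $(j,\pi_j)$, and each pair has at most $d(1+\log_2d)$ possible values. $\blacksquare$

## Appendix B. Proof of Theorem 2

### B.1 Three Ingredients

**Lemma 9.** *Let $o_0,\dots,o_N$ be labeled examples on which the zero network has robust loss $0$. Suppose that for at least $3/4$ of the patterns $\beta\in\{0,1\}^N$, some network in the class has robust loss $0$ at $o_0$ and $\gamma\beta_j$ at $o_j$ for all $j\ge1$. If $n\ge N$, then some distribution has $\mathrm{Gap}\ge(\gamma/16)\sqrt{N/n}$.*

*Proof.* To draw an example, choose a uniform index $j\in[N]$ and a uniform sign. Return $o_0$ for a plus sign and $o_j$ for a minus sign. Let $n_j$ count the draws with index $j$, let $S_j$ be the sum of their signs, and put $\mu=n/N$. A network realizing $\beta$ has gap
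$$\frac\gamma{2n}\sum_j\beta_j(\mu-n_j+S_j).$$

Choose $\beta_j=\mathbf 1\{S_j>0\}$, using a fair coin when $S_j=0$. Then $\beta$ is uniform and independent of $(n_j,|S_j|)_{j\le N}$, and $\beta_jS_j=\beta_j|S_j|$. If $\beta$ is not realizable, use the zero network. The expected gap is
$$\frac\gamma{2n}\,\mathbb E|S_1|\;\mathbb E\Big[\mathbf 1\{\beta\text{ realizable}\}\sum_j\beta_j\Big]\ge\frac{\gamma N}{8n}\,\mathbb E|S_1| .$$
Since $\mathbb ES_1^2=\mu$ and $\mathbb ES_1^4\le\mu+3\mu^2\le4\mu^2$, Hölder's inequality gives $\mathbb E|S_1|\ge\sqrt\mu/2$. $\blacksquare$

Unless stated otherwise, we take $k=2$ and $\ell(v,1)=0$, and let $\ell(v,2)$ be $v_1$ clipped to $[0,1]$. The example $o_0$ has label $1$, and the others have label $2$. Scalar identity layers pad a network to depth $L$, and the second output is zero.

**Codes.** For every sufficiently large $q$ there is a linear map $E_q:\mathbb F_2^{\lfloor q/8\rfloor}\to\mathbb F_2^q$ with two properties:

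- every nonzero message has a codeword of weight at least $q/4$;
- the coordinates of $E_q$ are distinct nonzero linear forms.

Indeed, a random linear map fails with probability at most $2^{q/8}e^{-q/8}+q^22^{-\lfloor q/8\rfloor}<1$. We regard codewords as real $0/1$ vectors. The vectors $E_q(b)/\sqrt q$ then lie in $\mathbb B$ and are $1/2$-separated.

**Taps.** For $\|A\|_\sigma\le1$ and $\nu\ge1$, define the matrix
$$\mathsf T_\nu(A)=\begin{pmatrix}\sqrt{1-1/\nu}\;I\\ A/\sqrt\nu\end{pmatrix}.$$
It maps $\sqrt\nu\,v$ to $(\sqrt{\nu-1}\,v,\,Av)$. Its spectral norm is at most $1$, and its $\ell_1$ norm is at most $\dim v+\|A\|_1/\sqrt\nu$.

### B.2 Proof of Part (a)

Fix a large multiple $q$ of $8$ with $q\ge300^{2/\eta}$. Write $E=E_q$, and put $g_j=(E(e_j),\mathbf 1_{2q})\in\{0,1\}^{3q}$ for $j\le q/8$.

**Lemma 10.** *There is a ReLU network $G$, without biases and with all spectral norms at most $1$, such that $G(E(b),g_j)=\sqrt q\,b_j/100$ for all $b$ and $j$.*

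*Proof.* The input has the form $(x,\mathbf 1)$, where $x=(E(b),E(e_j))\in\{0,1\}^{2q}$. With $\tilde x=2x-\mathbf 1$, define three orthonormal vectors in $\mathbb R^{8q}$:
$$u_x=\frac{(\tilde x,-\tilde x,\tilde x,-\tilde x)}{\sqrt{8q}},\qquad \mathbf a=\frac{(\mathbf 1,\mathbf 1,-\mathbf 1,-\mathbf 1)}{\sqrt{8q}},\qquad \mathbf o=\frac{(\mathbf 1,\mathbf 1,\mathbf 1,\mathbf 1)}{\sqrt{8q}} .$$
Distinct $x$ and $x'$ differ in at least $q/4$ places, so $\langle u_x,u_{x'}\rangle\le3/4$. Put
$$z_x=u_x+\mathbf a+4\mathbf o,\qquad v_x=\tfrac35\mathbf a-\tfrac45u_x,\qquad z_x'=z_x+\tfrac15v_x=\tfrac{21}{25}u_x+\tfrac{28}{25}\mathbf a+4\mathbf o .$$
Then $v_x$ is a unit vector and $\langle v_x,z_x\rangle=-1/5$. For $x'\ne x$, both $\langle v_x,z_{x'}\rangle$ and $\langle v_x,z'_{x'}\rangle$ are nonnegative.

The first matrix is $(x,y)\mapsto\frac15(x+2y,\,3y-x,\,x+y,\,2y-x)$. Its norm is at most $\sqrt{22}/5<1$, and it sends $(x,\mathbf 1)$ to the nonnegative vector $\frac{\sqrt{2q}}5z_x$. By positive homogeneity, we may ignore this scalar until the end.

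For each $x$ whose target bit $b_j$ is $1$, append two ReLU layers, with matrices $J_x$ and $J_x^\top$. Here $J_x$ is the isometry
$$J_xz=\big(\langle v_x,z\rangle,\ z-\langle v_x,z\rangle v_x\big).$$

Let $z$ be any of the vectors $z_{x'}$ or $z'_{x'}$. In units of $(8q)^{-1/2}$, its entries are at least $2$, and those of $v_x$ are at most $7/5$ in absolute value. Also $|\langle v_x,z\rangle|\le\|z-4\mathbf o\|_2\le\sqrt2$. Since $7\sqrt2/5<2$, the second component of $J_xz$ is nonnegative. The two layers therefore send $z_x$ to $z_x'$, and they fix $z_{x'}$ and $z'_{x'}$ for every $x'\ne x$.

After all these layers, the state is $z_x'$ if $b_j=1$ and $z_x$ otherwise. Its inner product with $\mathbf a-\mathbf o/4$ is $3b_j/25$. The last matrix is the row $\frac{5}{12\sqrt2}(\mathbf a-\mathbf o/4)^\top$. It has norm less than $1$ and gives the stated output. $\blacksquare$

**Encoding the pattern.** Let $T\le M$ be powers of $q$, to be chosen later, with $M\ge q$. Put $MT=q^h$ and $D=\lfloor\sqrt{MT}\rfloor\le M$. The examples are indexed by $(a,j_1,\dots,j_h)\in[D]\times[q/8]^h$, so
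$$N=DMT\,8^{-h}.$$

View a pattern $\beta$ as $D$ tensors $\beta_a$ of order $h$, and encode each as $E^{\otimes h}\beta_a$. For a given example, define
$$c^{(l)}=E^{\otimes(h-l)}\beta_a(j_1,\dots,j_l,\cdot),\qquad0\le l\le h.$$
Then $c^{(0)}$ is the whole codeword and $c^{(h)}$ is the target bit.

Each of the $q^{h-l}$ fibers of $c^{(l-1)}$ along its first index is a codeword $E(b)$, and $b_{j_l}$ is the corresponding entry of $c^{(l)}$. Thus $q^{h-l}$ copies of $G$, each supplied with $\alpha g_{j_l}$, turn $\alpha c^{(l-1)}$ into $(\sqrt q/100)\,\alpha c^{(l)}$ for any $\alpha>0$. We call this *round $l$*.

Split $c^{(0)}$ into $T$ blocks of length $M$ according to its last $\log_qT$ indices. The first $\log_qM$ rounds act on each block separately and reduce it to one number.

**Storing the blocks.** Let $H_s\in\{\pm1\}^{M\times D}$ have as column $a$ block $s$ of $2E^{\otimes h}\beta_a-\mathbf 1$. The coordinates of $E^{\otimes h}$ are distinct nonzero linear forms. So for uniform $\beta$, the columns of $H_s$ are independent, have squared norm $M$, and have second moment matrix $I$.

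Apply (T3) to $H_sH_s^\top-DI$, with term bound $M$, variance bound $M^2$ and $u=\ln(8M^2)$. By a union bound over $s$, at least $3/4$ of the patterns satisfy
$$\|H_s\|_\sigma\le\lambda\sqrt M\quad\text{for all }s\le T,\qquad\text{where }\lambda=C\sqrt{\ln M}\ge1 .$$

For such a pattern, put $A_s=[H_s,\mathbf 1]/(2\lambda\sqrt M)$. Then $\|A_s\|_\sigma\le1$ and $\|A_s\|_1\le D\sqrt M$. Moreover, $A_s(e_a,1)$ is block $s$ of $c^{(0)}$ divided by $\lambda\sqrt M$.

**The network.** Let $\alpha_l=\lambda^{-1}q^{-h/2}(\sqrt q/100)^l$. The input consists of

- an address register $\sqrt{2T}\cdot T^{-1/2}(e_a,1)$, and
- for each $1\le l\le h$, a control register $\sqrt{q^{h-l}}\cdot\alpha_{l-1}g_{j_l}$.

Its squared norm is at most $4+3\sum_{l\ge1}10^{-4(l-1)}\le9$.

The network works in $T$ stages. Stage $s$ applies $\mathsf T_{2T-s+1}(A_s)$ to the address register, which produces block $s$ of $\alpha_0c^{(0)}$. It then runs the first $\log_qM$ rounds on this block and stores the resulting number. After the last stage, the remaining rounds are run on the $T$ stored numbers.

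Whenever $\mu$ parallel copies of $G$ are needed, one layer supplies their control vectors by the isometry
$$\sqrt\nu\,v\mapsto(\sqrt{\nu-\mu}\,v,\ v,\dots,v).$$
Control register $l$ starts with $\nu=q^{h-l}$, which is exactly the number of copies it must supply.

All stored values are nonnegative, so identity blocks carry them through ReLU unchanged. Up to permutations, each weight matrix is a direct sum of contractions, and so it has spectral norm at most $1$. The architecture and the inputs do not depend on $\beta$.

Each tap has $\ell_1$ norm at most $D+1+D\sqrt{M/T}\le3M$. At most $M/q$ copies of $G$ run in parallel, and at most $C_qM$ values are stored, where $C_q$ depends only on $q$. After enlarging $C_q$, every matrix has $\ell_1$ norm at most $C_qM$, and the depth is at most $C_qT\ln M$.

Finally, divide the inputs by $3$, so that they lie in $\mathbb B$. The output is then the target bit times $\gamma=\alpha_h/3=100^{-h}/(3\lambda)$.

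**Choice of parameters.** Take $M$ to be the largest power of $q$ not exceeding $r/C_q$. Take $T$ to be the largest power of $q$ not exceeding $\min\{M,L/(C_q\ln r)\}$. The hypotheses on $r$ and $L$ ensure that these exist and that
$$c_qLr/\ln r\le MT\le Lr.$$
In particular $N\le n$. Since $100\sqrt8<300$ and $300^h\le(MT)^{\eta/2}$,
$$\gamma\sqrt N\ge\frac{c\,(MT)^{3/4}\,300^{-h}}{\lambda}\ge\frac{c\,(MT)^{3/4-\eta/2}}{\lambda}\ge c_\eta(Lr)^{3/4-\eta}.$$
Lemma 9 completes the proof. $\blacksquare$

### B.3 Proof of Parts (b), (c) and (d)

**Part (b).** Let $d=\lfloor r^2\rfloor$, $N=\lfloor d/8\rfloor$ and $w_\beta=(2E_d(\beta)-\mathbf 1)/\sqrt d$. These are unit vectors with $\ell_1$ norm at most $r$ and pairwise inner products at most $1/2$.

Take $x_j=e_j/2$ and $\mathcal B(x_j)=\{x_j\}\cup\{w_\beta:\beta_j=1\}$. Let $\ell(v,2)$ be $v_1-1/2$ clipped to $[0,1]$. The network $x\mapsto\max(\langle w_\beta,x\rangle,0)$ has robust loss $\beta_j/2$ at $(x_j,2)$. Apply Lemma 9.

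**Part (c).** Let $k=\lfloor r^2\rfloor$, $N=\lfloor k/8\rfloor$ and $v_\beta=E_k(\beta)/\sqrt k$. Every input is the scalar $1$. The first $L-1$ layers are identities, and the last matrix is the column $v_\beta$. For $j\le N$ put
$$\ell(v,j)=\max\big\{0,\ \tfrac12-\operatorname{dist}(v,\{v_\beta:\beta_j=1\})\big\},$$
and put $\ell(v,j)=0$ for $j>N$. Then $\ell(v_\beta,j)=\beta_j/2$ for $j\le N$. Apply Lemma 9 with $o_j=(1,j)$ and $o_0=(1,N+1)$.

**Part (d).** Let $T=\lfloor L/4\rfloor$ and $M=\lfloor Tr^2/16\rfloor$. Index the examples by $j=(j_1,j_2)\in[\lfloor M/8\rfloor]\times[\lfloor T/8\rfloor]$, so that $c(Lr)^2\le N\le(Lr)^2\le r^4$. For large $r$, we can assign to the examples distinct nonzero normalized codewords $g_j$ of length $\lfloor r/8\rfloor$.

The points $(E_M(b)/\sqrt M,g_j)$, together with the origin, are $1/2$-separated. The same is true with $T$ in place of $M$. By McShane's extension theorem, there are $1$-Lipschitz real functions $\psi$ and $\psi'$ that vanish at $0$ and satisfy
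$$\psi(E_M(b)/\sqrt M,\,g_j)=b_{j_1}/2,\qquad\psi'(E_T(b)/\sqrt T,\,g_j)=b_{j_2}/2$$
for all messages $b$ and all $j$. These functions do not depend on the pattern.

View $\beta$ as a matrix. Encode its rows by $E_T$ to obtain a matrix $\beta'$ with $T$ columns, and put $u_s=E_M(\beta'_{\cdot,s})/\sqrt M$. The input is the register
$$\sqrt{2T}\cdot(4T)^{-1/2}(1,g_j)\in\mathbb B.$$

Layer $s\le T$ applies $\mathsf T_{2T-s+1}(\operatorname{diag}(u_s,I))$ to the register, which produces the block $(u_s,g_j)/\sqrt{4T}$. On this block the activation is $v\mapsto\psi(\sqrt{4T}\,v)/\sqrt{4T}$, padded with zeros, and elsewhere it is the identity. The layer thus stores the number $\beta'_{j_1,s}/(4\sqrt T)$.

After $T$ layers, the network holds $E_T(\beta_{j_1,\cdot})/(4\sqrt T)$ and $(1,g_j)/2$. One more contraction produces $\frac14(E_T(\beta_{j_1,\cdot})/\sqrt T,\,g_j)$. The activation $v\mapsto\psi'(4v)/4$ then returns $\beta_j/8$.

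Every matrix has spectral norm at most $1$ and $\ell_1$ norm at most $2(1+r/8)+\sqrt{M/T}+T\le r$. Lemma 9 with $\gamma=1/8$ completes the proof. $\blacksquare$
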